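# Extremal linear balanced matrices and a counterexample on star cutsets

Claude

*Autonomous unpublished manuscript*

A $(0,1)$ matrix is linear if no two rows have ones in two common columns. It is balanced if no square submatrix of odd order has exactly two ones in each line (row or column). Conforti and Rao proved a star cutset theorem for linear balanced matrices and proposed a stronger form of it. We show that the stronger form is false.

We then determine how dense these matrices can be. If every line of a linear balanced matrix has at least two ones and $k$ lines have exactly two, then the matrix has at most $5k-27$ ones. Every linear balanced matrix with $n$ lines has at most $2(\sqrt{n+1}-1)^2$ ones. Each bound is attained by infinitely many matrices.

*Key words:* Balanced matrices, star cutsets, extremal problems.

## 1. Introduction

### 1.1. The main results and their implications

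We identify a $(0,1)$ matrix with the bipartite graph that has a node for each line and an edge for each one. Following Conforti and Rao (1992), we call a cycle *odd* when its length is 2 modulo 4. The matrix is linear and balanced exactly when its graph has no cycle of length four and no chordless odd cycle.

Conforti and Rao proved that a linear balanced graph with an odd cycle has a *star cutset*, that is, a node whose deletion together with its neighbors leaves a disconnected graph. Repeated decomposition therefore ends in graphs without odd cycles. The simplest of these are subdivided bipartite graphs, in which all nodes on one side have degree two. We ask how quickly the decomposition reaches graphs without odd cycles, and how much of their sparseness is shared by the whole class.

The last statement of their paper proposes that a single, well chosen star cutset always splits off a graph without odd cycles. We disprove it (Theorem 3.1):

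*There is a linear balanced graph with odd cycles in which, for every star cutset, every component together with the deleted nodes induces a graph with an odd cycle.*

Our main result is a lower bound on the number of nodes of degree two, with a matching construction (Theorem 7.3 and Corollary 7.4):

*Let $G$ be a linear balanced graph with $n$ nodes, edge set $E$ and minimum degree at least two. If $k$ nodes have degree two, then*
$$k\ge \frac{|E|+27}{5}\qquad\text{and}\qquad k\ge\frac{3n+54}{11}.$$
*For every $n\ge15$ with $n\equiv4 \pmod{11}$, some such graph attains both bounds.*

For these graphs we also find all limits of the pair $(k/n,|E|/n)$. They form the quadrilateral with vertices
$$(3/11,\,15/11),\qquad(1/3,\,5/3),\qquad(1,2),\qquad(1,1).$$

The main result has the following consequence for matrices. If a matrix has $M$ ones, at least three in each line, then it differs from every linear balanced matrix of the same size in at least $(M+27)/11$ entries. The factor $1/11$ is best possible, even for linear matrices.

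Finally, we determine the largest number of edges, exactly for infinitely many $n$ and to within one for all $n$ (Theorem 8.2):

*A linear balanced graph with $n$ nodes has at most $2(\sqrt{n+1}-1)^2$ edges.*

Linearity cannot be dropped from these bounds. Complete bipartite graphs are balanced, and so are ladders, which have only four nodes of degree two.

### 1.2. Earlier work

Balanced matrices were introduced by Berge (1972). Yannakakis (1985) described the graphs without odd cycles, and Conforti, Cornuéjols and Rao (1999) gave a decomposition of all balanced matrices. Gyárfás, Jacobson, Kézdy and Lehel (2006) studied extremal problems for hypergraphs in which all odd cycles, with or without chords, are excluded.

The closest earlier result is due to Aboulker, Radovanović, Trotignon, Trunck and Vušković (2014). They proved that a linear balanced graph with at least two nodes has two nodes of degree at most two. This bounds the number of edges by $2n$ minus a constant. Their theorem holds for the wider class of linear balanceable graphs, which we do not treat. For balanced graphs, we replace their two nodes by the best possible fraction of all nodes, and the constant by the correct term $4\sqrt n+O(1)$.

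Aboulker et al. also remark that a graph with a star cutset need not have a block that is free of star cutsets. This does not decide the statement of Conforti and Rao, because a graph without odd cycles may have star cutsets.

Three ideas below come from elsewhere. Section 5 adapts the method of Aboulker et al., who consider a minimal side of a double star cutset. Lemmas 6.1 and 6.2 are a rooted form of the decomposition of Yannakakis. The graphs of Section 4 place hubs across parallel paths, as do the graphs of large treewidth found by Pohoata (2014) and, independently, by Davies.

## 2. Definitions and notation

Graphs are finite, simple and bipartite. The two classes of the bipartition are the *sides*. A *hole* is a chordless cycle. For a node set $X$, let $G[X]$ be the subgraph it induces, $e(X)$ the number of edges of $G[X]$, and $\delta(X)$ the set of edges with exactly one end in $X$. We say that $X$ is connected, or contains a cycle, if this holds for $G[X]$.

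Let $N(v)$ and $B(v)$ be the sets of nodes at distance at most one and at most two from $v$. Both contain $v$. A *lobe* with *center* $v$ is the node set $K$ of a component of $G-N(v)$, and its *block* is $G[K\cup N(v)]$. Thus $v$ is a star cutset when it is the center of at least two lobes. A lobe is *minimal* if no proper subset of it is a lobe, with any center.

To *subdivide* a graph is to replace every edge by a path of length two. A subdivided bipartite graph is linear and has no odd cycle.

**Remark 2.1.** A shortest cycle is a hole, so every cycle of a linear balanced graph has length at least eight. Hence $B(v)$ induces a tree, and a node outside $B(v)$ has at most one neighbor in $B(v)$.

We use the following result.

**Theorem 2.2** (Conforti and Rao (1992), Lemma 3.1 and Theorem 9.3). *Let $G$ be linear and balanced.*

(i) *If $G$ has an odd cycle, then it has an odd cycle with exactly one chord.*

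(ii) *Let $C$ be an odd cycle with exactly one chord. The ends of the chord can be named $x,y$ so that the two neighbors of $y$ along $C$ lie in different components of $G-N(x)$.*

## 3. A graph with an odd cycle in every block

Take a cycle $r_0,r_1,\dots,r_{19},r_0$, called the *rim*, and two adjacent nodes $u,v$, called the *hubs*. Join the hubs to the rim by eight *links*:

- the edges $ur_0$, $ur_{10}$, $vr_5$ and $vr_{15}$;
- paths of length four, with new and distinct interior nodes, from $v$ to $r_2$ and $r_{12}$, and from $u$ to $r_7$ and $r_{17}$.

The resulting graph $F$ is bipartite, with 17 nodes on each side. The map $r_i\mapsto r_{i+5}$, with indices modulo 20, extends to an automorphism that exchanges $u$ and $v$.

**Theorem 3.1.** *The graph $F$ is linear and balanced. Its only star cutsets are $u$ and $v$, and each of their blocks contains an odd cycle.*

**Proof.** *Claim 1. Every hole of $F$ has length 8, 12 or 20.*

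The only hole without a hub is the rim.

A hole containing $v$ but not $u$ consists of two links of $v$ and an arc of the rim. Neither $r_5$ nor $r_{15}$ is interior to the arc, since this would give a chord. Up to symmetry, the arc runs in increasing order from $r_{15}$ to $r_2$, from $r_2$ to $r_5$, or from $r_{15}$ to $r_5$. These holes have lengths 12, 8 and 12. Holes containing $u$ but not $v$ are symmetric.

A hole containing both hubs consists of the edge $uv$, one link of each hub, and an arc with none of $r_0,r_5,r_{10},r_{15}$ in its interior. Up to symmetry, the arc runs from $r_0$ to $r_2$ or from $r_0$ to $r_5$. Both holes have length 8. This proves the claim, so $F$ is linear and balanced.

*Claim 2. If $x$ is not a hub, then $F-N(x)$ is connected.*

What remains of the rim is connected, and each remaining hub has a neighbor on it. The set $N(x)$ never contains both ends of a long link. It meets such a link in consecutive nodes, if at all, so each remaining interior node is joined along its link to a remaining end. This proves the claim.

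The graph $F-N(v)$ has two components, one containing $r_0$ and the other containing $r_{10}$. The block of the first contains the cycle formed by the link from $u$ to $r_{17}$, the arc $r_{17},r_{18},r_{19},r_0,r_1,r_2$, the link from $r_2$ to $v$, and the edge $vu$. Its length is $4+5+4+1=14$. The other three blocks are images of this one under automorphisms. □

## 4. Chains

In this section we construct the graphs that have few nodes of degree two.

**Definition 4.1.** Let $d\ge3$ and $m\ge1$. The *chain* $G(d,m)$ has nodes $h_i,u_{ij}$ for $0\le i\le m$ and nodes $z_i,x_{ij},y_{ij}$ for $1\le i\le m$, where $1\le j\le d$ throughout. Its edges are
$$h_iu_{ij},\qquad x_{ij}u_{i-1,j},\qquad x_{ij}u_{ij},\qquad x_{ij}y_{ij},\qquad y_{ij}z_i .$$

The chain consists of $m$ subdivided copies of $K_{3,d}$, with consecutive copies glued along a star $N(h_i)$. Its nodes of degree two are the $y_{ij}$, $u_{0j}$ and $u_{mj}$, and all other nodes have degree at least three. Hence
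$$n=(3d+2)m+d+1,\qquad |E|=(5m+1)d,\qquad k=(m+2)d. \tag{1}$$

**Lemma 4.2.** *Every chain is linear and balanced.*

**Proof.** The nodes $h_i,z_i,x_{ij}$ form one side, and no two of them have two common neighbors. So the chain is linear.

Color the nodes $x_{ij}$ red and the nodes $h_i,z_i$ blue. A hole $C$ splits into $|C|/2$ steps of length two between colored nodes. An even number of these steps change color. Every other step is a path $x_{ij},u_{ij},x_{i+1,j}$ with $0<i<m$, which we call a *crossing at level $i$*.

If $h_i\in C$, there is no crossing at level $i$, because $h_iu_{ij}$ would be a chord. If $h_i\notin C$, the crossings at level $i$ are exactly the passages of $C$ between the two lobes with center $h_i$, so their number is even. Therefore $|C|/2$ is even. □

## 5. Minimal lobes

Theorem 3.1 shows that the block of a minimal lobe may contain odd cycles. In this section we show that they disappear if we cut at distance two from the center.

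Let $G$ be linear and balanced, and let $K$ be a minimal lobe with center $v$. Let $U$ be the set of neighbors of $v$ that have a neighbor in $K$. Put $H=G[K\cup U\cup\{v\}]$ and $T=K\cap B(v)$. Each node of $T$ has exactly one neighbor in $U$, its *parent*. Its other neighbors lie in $K\setminus T$.

**Lemma 5.1.** *The graph $H-N(x)$ is connected for every $x\in K\cup\{v\}$.*

**Proof.** This is clear for $x=v$. If $x\in K$, then $v$ and $U\setminus N(x)$ lie in one component of $H-N(x)$. Any other component lies in $K\setminus\{x\}$. Since $H$ contains all neighbors of nodes of $K$, such a component would be a lobe of $G$ with center $x$. This contradicts the minimality of $K$. □

**Definition 5.2.** Let $S\subseteq K\setminus T$. An edge between $S$ and $T$ is a *root edge*. Its end in $S$ is its *terminal*, its end in $T$ is its *foot*, and its *parent* is the parent of its foot. Let $Q(S)$ be the subgraph induced by $S$, $v$, and the feet and parents of these edges.

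All terminals lie on the side opposite to $v$. By Remark 2.1, no node is the terminal of two root edges.

**Lemma 5.3.** *If $S\subseteq K\setminus T$ is connected, then $Q(S)$ has no odd cycle.*

**Proof.** Otherwise, by Theorem 2.2(i), $Q(S)$ has an odd cycle $C$ with exactly one chord. Apply Theorem 2.2(ii) in $H$. The chord is $xy$, where the neighbors $y_1,y_2$ of $y$ along $C$ lie in different components of $H-N(x)$.

By Lemma 5.1 we have $x\in U$. Hence $S$ is disjoint from $N(x)$, and $y$ is a foot or $y=v$.

If $y$ is a foot, then $x$ is its parent, and $y_1,y_2\in S$. If $y=v$, then each $y_i$ is the parent of a foot, and this foot has a neighbor in $S$ and is not adjacent to $x$. In both cases $y_1$ and $y_2$ are joined through $S$ in $H-N(x)$, a contradiction. □

## 6. Basic sets

In this section we find, inside $Q(S)$, a set of nodes whose edges are easy to count. A *branch node* is a node of degree at least three.

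**Lemma 6.1.** *In a graph without odd cycles, any two nodes on opposite sides are separated by a cut with at most two edges.*

**Proof.** Otherwise Menger's theorem gives three edge-disjoint paths between them, all of odd length. Two of the lengths agree modulo 4. The union of these two paths has 2 modulo 4 edges and splits into edge-disjoint cycles. One of those cycles is odd. □

We shall also use the following observation.

$(*)$ *If all nodes of $Y$ have degree at least two, $Y$ contains a branch node, and $|\delta(Y)|\le2$, then $Y$ contains a cycle.*

Indeed $2e(Y)\ge2|Y|+1-2$, so $e(Y)\ge|Y|$.

**Lemma 6.2.** *Let $Q$ be a connected graph without odd cycles, and let $r$ be a node such that all other nodes have degree at least two. Then one of the following holds.*

(i) *All branch nodes lie on the side of $r$.*

(ii) *There is a connected set $Y$ with $r\notin Y$ and $|\delta(Y)|\le2$ that contains a branch node and has all its branch nodes on one side.*

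**Proof.** *Case 1. $Q$ has no bridge.*

Call a set $Y$ *eligible* if $r\notin Y$, $|\delta(Y)|\le2$, and $Y$ contains a branch node. If (i) fails, Lemma 6.1 gives an eligible set. Let $Y$ be a minimal one. It is connected, since a component containing a branch node is eligible.

Suppose $Y$ has branch nodes on both sides. By Lemma 6.1, two of them are separated by a cut $\delta(Z)$ with at most two edges, and we may assume $r\notin Z$. Since $Q$ has no bridge, $|\delta(Y\cup Z)|\ge2$. Submodularity gives
$$|\delta(Y\cap Z)|\le|\delta(Y)|+|\delta(Z)|-|\delta(Y\cup Z)|\le2 .$$
So $Y\cap Z$ is a smaller eligible set, a contradiction. Hence (ii) holds.

*Case 2. $Q$ has a bridge.*

Choose a minimal set $Y_1$ with $r\notin Y_1$ and $|\delta(Y_1)|=1$. Let $r_1\in Y_1$ be the end of the edge leaving it. Then $Q[Y_1]$ is connected, has no bridge and has more than one node. In particular, $r_1$ is a branch node of $Q$.

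Apply Case 1 to $Q[Y_1]$ and $r_1$. If (i) holds there, take $Y=Y_1$. If (ii) holds there, the same set satisfies (ii) in $Q$. □

A nonempty connected set $X$ is *basic* if all its nodes have degree at least two, and all its nodes on one designated side have degree exactly two. Nodes on the designated side are *thin*, and nodes on the other side are *thick*. A thick node may have degree two.

For a basic set $X\subseteq S$ of $Q(S)$, a *fan* is a set of at least two root edges in $\delta(X)$ with a common parent, such that either

- the terminals are thick and the feet are distinct, or
- the terminals are thin and the feet coincide.

**Lemma 6.3.** *In the setting of Section 5, let $S\subseteq K\setminus T$ be nonempty and connected. Suppose every node of $S$ has degree at least two in $Q(S)$. Then $Q(S)$ has a basic set $X\subseteq S$ of one of the following types.*

*Type 1. Every edge of $\delta(X)$ is a root edge with a thin terminal.*

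*Type 2. $\delta(X)$ is a union of fans with thick terminals.*

*Type 3. $\delta(X)$ consists of a fan and one further edge.*

*Type 4. $|\delta(X)|\le2$ and $X$ contains a cycle.*

**Proof.** By Lemma 5.3, $Q(S)$ has no odd cycle. If there is no root edge, apply Lemma 6.2 to $G[S]$ with any $r$. Then $S$ or $Y$ is a basic set of type 4.

Otherwise $Q(S)$ is connected, and all its nodes except possibly $v$ have degree at least two. Apply Lemma 6.2 with $r=v$. If (i) holds, then $S$ is of type 1.

So let $Y$ be as in (ii), and designate as thin the side on which $Y$ has no branch node. By $(*)$, $Y$ contains a cycle. Since $B(v)$ induces a tree, $X=Y\cap S$ is nonempty.

Each component of $Y\setminus X$ is a subtree of $B(v)$ avoiding $v$. The edge that leaves it towards $v$ belongs to $\delta(Y)$. Thus, if $Y\setminus X$ has $p$ components and $q$ edges of $\delta(Y)$ have an end in $X$, then
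$$p+q\le2 .$$

If $X$ were disconnected, each of its components would have an edge to $S\setminus X$, because $S$ is connected. Then $q=2$, $p=0$ and $X=Y$, which is connected. Hence $X$ is connected, and it is basic.

Consider a component $D$ of $Y\setminus X$. The edges between $X$ and $D$ are root edges with a common parent. If terminals are thick, the feet in $D$ have degree two, so these edges have distinct feet. If terminals are thin, a parent in $D$ has degree two, so $D$ contains only one foot. Therefore the edges between $X$ and $D$ form a fan, unless there is only one of them.

It follows that $\delta(X)$ splits into at most two classes, each a fan or a single edge. If there is no fan, the cycle in $Y$ avoids $Y\setminus X$, and $X$ is of type 4. If there is a fan and a single edge, $X$ is of type 3. If there are only fans, $X$ is of type 1 or 2. □

For a basic set $X$ we use the following notation.

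- $\theta$ is the number of thin nodes of $X$, and $\tau$ is the number of thick nodes of $X$.
- $\tau_2$ is the number of thick nodes of $X$ of degree two.
- $\sigma$ is the sum of the degrees of the thick nodes of $X$.
- $a$ and $b$ are the numbers of edges of $\delta(X)$ whose end in $X$ is thick and thin, respectively.

Counting the edges inside $X$ from each side gives
$$e(X)=\sigma-a=2\theta-b. \tag{2}$$

**Lemma 6.4.** *Let $X$ be as in Lemma 6.3.*

(i) *For type 1, we have $a=0$, $b\le\theta$ and $b\le\sigma$.*

(ii) *For types 2, 3 and 4, we have $\tau\ge a+b$. For type 4, also $\tau\ge4$.*

(iii) *For type 3 with a fan of $f$ edges and thick terminals, $\tau\ge f+2$ or $\tau_2\ge1$.*

**Proof.** In type 1, each terminal has one root edge and one edge inside $X$. This gives (i). In type 2, the edges of $\delta(X)$ have distinct thick terminals. In type 4, the cycle has length at least eight, so $\tau\ge4$.

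It remains to consider type 3. Let $R$ be the set of the $f$ terminals of the fan. Here $a+b=f+1$.

*Case 1. The nodes of $R$ are thin.*

They have a common foot, so their pairwise distances in $G[X]$ are at least six. Each has exactly one neighbor in $X$, and these $f$ thick nodes are distinct. Take a shortest path in $G[X]$ between two nodes of $R$. Its fourth node is thick and has no neighbor in $R$. Hence $\tau\ge f+1$.

*Case 2. The nodes of $R$ are thick.*

No two of them have a common neighbor in $X$, since this would give a cycle of length six through the parent. So the third node $z$ of a path in $G[X]$ between two nodes of $R$ is thick and lies outside $R$. Hence $\tau\ge f+1$.

Suppose $\tau=f+1$. As $f\ge2$, we can choose $x\in R$ so that the further edge is incident neither with $x$ nor with a neighbor of $x$ in $X$. Every neighbor of $x$ in $X$ then has $z$ as its second neighbor. By linearity, $x$ has only one neighbor in $X$. So $x$ has degree two. □

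## 7. Nodes of degree two

We give each node a weight $w$ that depends only on its degree. Two weightings are treated together, each with its own constants $g$ and $\gamma$.

| | degree 0 | degree 1 | degree 2 | degree $\ge3$ | $g$ | $\gamma$ |
|---|---|---|---|---|---|---|
| first weighting | $0$ | $6$ | $5$ | $0$ | $5$ | $27$ |
| second weighting | $3/2$ | $3/2$ | $2$ | $3/2$ | $1/2$ | $8$ |

In both weightings, lowering a degree by one raises the weight by at most $g$, and a node of degree one has weight $1+g$. Let $w(X)$ be the total weight of $X$, and put
$$\Phi(G)=w(V(G))-|E(G)| .$$

Deleting a node set $X$ removes $e(X)+|\delta(X)|$ edges and raises the other weights by at most $g|\delta(X)|$ in total. Hence
$$\Phi(G)-\Phi(G-X)\ge w(X)-e(X)-(1+g)|\delta(X)|. \tag{3}$$

For root edges the cost $1+g$ is too large, so we use smaller *charges*. In the setting of Section 5, they are defined as follows.

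- An edge that is not a root edge has charge $1+g$.
- Under the first weighting, a root edge has charge 3 if its parent has at least two neighbors in $K$, and charge 4 otherwise.
- Under the second weighting, a root edge has charge 1.

No charge exceeds $1+g$. Under the first weighting, every edge of a fan with thick terminals has charge 3.

**Lemma 7.1.** *Let $X$ be as in Lemma 6.3, with weights taken in $Q(S)$. Then $w(X)-e(X)$ is at least the total charge of $\delta(X)$. Moreover, a basic set of type 4 in any linear balanced graph satisfies $w(X)-e(X)\ge2(1+g)$.*

**Proof.** Under the second weighting, (2) gives
$$w(X)-e(X)=\tfrac12(3\tau+\tau_2)+b. \tag{4}$$
This is at least $b$, which settles type 1. For the other types it is at least $\frac32(a+b)$ by Lemma 6.4, and for type 4 it is at least 6.

Under the first weighting, (2) and $\sigma\ge3\tau-\tau_2$ give
$$w(X)-e(X)=3\theta+b+5\tau_2\ \ge\ \tfrac12(9\tau+7\tau_2-3a+5b). \tag{5}$$
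We combine this with Lemma 6.4.

- *Type 1.* The value is at least $3\theta+b\ge4b$, and the charge is at most $4b$.
- *Type 2.* The value is at least $\frac12(9a-3a)=3a$, which is the charge.
- *Type 3, thick terminals.* We have $9\tau+7\tau_2\ge9(f+1)+7$ and $a\le f+1$. The value exceeds $3f+6$, and the charge is at most $3f+6$.
- *Type 3, thin terminals.* We have $\tau\ge f+1$, $a\le1$ and $b\ge f$. The value is at least $7f+3$, and the charge is at most $4f+6$.
- *Type 4.* The value is at least $\frac12(36-6)=15>12$. □

**Lemma 7.2.** *Let $G$ be linear and balanced with minimum degree at least two, and let $K$ be a minimal lobe. Then $\Phi(G)\ge\Phi(G-K)$.*

**Proof.** For $S\subseteq K\setminus T$, take weights in $Q(S)$. Let $\mu(S)$ be $w(S)-e(S)$ minus the total charge of the root edges with terminal in $S$.

*Claim. $\mu(S)\ge0$.*

We use induction on $|S|$. The function $\mu$ is additive over the components of $G[S]$, so we may assume that $S$ is nonempty and connected.

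If some $x\in S$ has degree at most one in $Q(S)$, put $X=\{x\}$. Otherwise take $X$ from Lemma 6.3. In both cases $w(X)-e(X)$ is at least the total charge of $\delta(X)$ in $Q(S)$. The charge $1+g$ of an edge from $X$ to $S\setminus X$ covers the edge itself and the rise in weight of its other end. So $\mu(S)\ge\mu(S\setminus X)\ge0$, which proves the claim.

Now take $S=K\setminus T$. Its nodes have the same degrees in $Q(S)$ as in $G$. A node $t\in T$ is incident with the edge to its parent and with $\deg(t)-1$ root edges, all of the same charge $c_t$. Taking degrees and weights in $G$, put
$$s(t)=w(t)-1+(c_t-1)(\deg(t)-1).$$
For $u\in U$, let $\eta(u)$ be its weight in $G-K$ minus its weight in $G$. Then
$$\Phi(G)-\Phi(G-K)=\mu(S)+\sum_{t\in T}s(t)-\sum_{u\in U}\eta(u).$$
It suffices to show, for each $u\in U$, that the values $s(t)$ of its neighbors in $T$ sum to at least $\eta(u)$.

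Under the second weighting, $s(t)\ge\frac12\ge\eta(u)$.

Under the first weighting, suppose first that $u$ has exactly one neighbor $t$ in $T$. Then $c_t=4$, so $s(t)\ge5\ge\eta(u)$. If $u$ has at least two neighbors in $T$, each has $c_t=3$ and $s(t)\ge3$, while $\eta(u)\le6$. □

We now prove the main result.

**Theorem 7.3.** *Let $G$ be a linear balanced graph that contains a cycle. Suppose it has $n$ nodes, of which $k$ have degree two and $\ell$ have degree one. Then*
$$|E|\le5k+6\ell-27\qquad\text{and}\qquad 2|E|\le3n+k-16 .$$

**Proof.** The two inequalities say that $\Phi(G)\ge\gamma$ for the two weightings. We use induction on $n$.

By (3), deleting a node of degree at most one does not increase $\Phi$, and it destroys no cycle. So we may assume that the minimum degree is at least two. Every component then contains a cycle, and $\Phi$ is additive over components. So we may also assume that $G$ is connected.

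*Case 1. $G$ has an odd cycle.*

Take $C,x,y$ as in Theorem 2.2, and let $y_1,y_2$ be the neighbors of $y$ along $C$. The chord splits $C$ into two holes. Let $C_2$ be the one containing $y_2$. Then $C_2-N(x)$ is a path containing $y_2$, so the lobe with center $x$ that contains $y_1$ is disjoint from $C_2$.

Choose a minimal lobe $K$ inside this lobe. The graph $G-K$ contains $C_2$, so Lemma 7.2 and induction give $\Phi(G)\ge\Phi(G-K)\ge\gamma$.

*Case 2. $G$ has no odd cycle.*

Apply Lemma 6.2 with $r$ a node of maximum degree.

Suppose (ii) holds. Then $r$ is a branch node, and by $(*)$ both $Y$ and its complement contain cycles. Thus $Y$ is a basic set of type 4. Inequality (3), Lemma 7.1 and induction give $\Phi(G)\ge\Phi(G-Y)\ge\gamma$.

Suppose (i) holds. Then $V(G)$ is basic, with $a=b=0$. Since $G$ is linear and has no odd cycle, it is obtained by subdividing a simple bipartite graph with $\tau$ nodes and minimum degree at least two. Hence either $\tau\ge6$, or $\tau=5$ and $\tau_2\ge3$, or $\tau=\tau_2=4$. In each case
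$$\tfrac12(9\tau+7\tau_2)\ge27\qquad\text{and}\qquad\tfrac12(3\tau+\tau_2)\ge8 .$$
Formulas (4) and (5), which hold for every basic set, complete the proof. □

**Corollary 7.4.** *Let $G$ be linear and balanced, with $n\ge1$ nodes.*

(i) *If the minimum degree is at least two, then $5k\ge|E|+27$ and $11k\ge3n+54$.*

(ii) *If $G$ contains a cycle, then at least $(3n+54)/14$ nodes have degree at most two.*

*For each $m\ge1$, both bounds in* (i) *are attained with $n=11m+4$, and the bound in* (ii) *is attained with $n=14m+10$.*

**Proof.** Let $n_0$ be the number of isolated nodes. Summing degrees gives $2|E|\ge3n-k-2\ell-3n_0$. Together with Theorem 7.3, this yields
$$3n+54\le11k+14\ell+3n_0 .$$
Statements (i) and (ii) follow.

By (1), the chain $G(3,m)$ has $n=11m+4$, $|E|=15m+3$ and $k=3m+6$, so it attains (i). Attaching a new leaf to each of its nodes of degree two gives equality in (ii). □

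**Corollary 7.5.** *Consider the points $(k/n,|E|/n)$ of all linear balanced graphs with minimum degree at least two. Their closure is the convex hull of $(3/11,15/11)$, $(1/3,5/3)$, $(1,2)$ and $(1,1)$.*

**Proof.** This quadrilateral is defined by
$$y\le5x,\qquad 2y\le3+x,\qquad 2y\ge3-x,\qquad x\le1 .$$
The first two inequalities follow from Theorem 7.3, the third from summing degrees, and the fourth from $k\le n$.

The four vertices are approached, in the order listed, by the chains $G(3,m)$, the chains $G(m,m)$, the subdivided graphs $K_{m,m}$, and the cycles of length $4m$, as $m\to\infty$. Disjoint unions approximate all convex combinations. □

**Corollary 7.6.** *Let $A$ be a $(0,1)$ matrix with $M$ ones and at least three ones in each line. Then every linear balanced matrix of the same size differs from $A$ in at least $(M+27)/11$ entries. For infinitely many linear matrices $A$ of this kind, changing $(M+54)/11$ ones to zero yields a balanced matrix.*

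**Proof.** Let $G$ be the graph of the linear balanced matrix, and suppose that $j$ ones of $A$ are zeros in that matrix. Then $|E|\ge M-j$ and $k+2\ell\le2j$.

If $G$ contains a cycle, Theorem 7.3 gives $M-j\le10j-27$. Otherwise $M-j\le n-1\le2M/3-1$. Since $M\ge9$, this again gives $j\ge(M+27)/11$.

For the last statement, take two copies of $G(3,m)$ with their sides exchanged. Add a perfect matching from the nodes of degree two of one copy to those of the other. In each copy these nodes lie on one side, so the resulting cubic graph is bipartite and linear. It has $M=33m+12$ edges, and the matching has $3m+6=(M+54)/11$ edges. □

## 8. The largest number of ones

In this section we delete basic sets while keeping all nodes within distance two of a node of maximum degree.

**Theorem 8.1.** *A linear balanced graph with $n$ nodes, minimum degree at least two and maximum degree $\Delta$ satisfies*
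$$|E|\le\frac{2\Delta}{\Delta+1}\,(n-\Delta).$$
*Equality holds for the subdivided graph $K_{p,\Delta}$ whenever $2\le p\le\Delta$.*

**Proof.** Put $\rho=2\Delta/(\Delta+1)$, so that $\rho\ge1$. Let $v_0$ be a node of degree $\Delta$, and let $B_0=B(v_0)$. Then $B_0$ induces a tree with at least $2\Delta+1$ nodes.

*Claim. Let $G'$ be an induced subgraph whose node set properly contains $B_0$. Then $G'$ has a nonempty node set $X$, disjoint from $B_0$, that is incident with at most $\rho|X|$ edges of $G'$.*

In the proof of the claim, all notation refers to $G'$. If a node outside $B_0$ has degree at most one, it serves as $X$. So assume there is no such node.

Let $K_0$ be a lobe with center $v_0$ that is not contained in $B_0$. A node of $K_0\cap B_0$ has a neighbor in $N(v_0)$ and a neighbor in $K_0$. Hence all nodes of $K_0$ have degree at least two. Choose a minimal lobe $K\subseteq K_0$, with center $v$. A node of $K\cap B(v)$ has a neighbor other than its parent, so $K\setminus B(v)$ is nonempty.

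A node of $K\cap B_0$ has a neighbor in $N(v_0)$. That neighbor is outside $K$, so it belongs to $N(v)$. Therefore $K\cap B_0\subseteq B(v)$.

Let $S$ be a component of $K\setminus B(v)$. Then $S$ is disjoint from $B_0$, and its nodes have the same degrees in $Q(S)$ as in $G'$. Take $X\subseteq S$ from Lemma 6.3. It is incident with $\sigma+b$ edges, and $2|X|=2\tau+\sigma-a+b$ by (2). Using $\sigma\le\Delta\tau$, we obtain
$$(\Delta+1)\bigl(\rho|X|-\sigma-b\bigr)=2\Delta\tau-\sigma-\Delta a-b\ \ge\ \Delta(\tau-a)-b .$$
The last expression is nonnegative by Lemma 6.4(i) and (ii). This proves the claim.

Apply the claim repeatedly until only $B_0$ remains. Since $\rho\ge1$ and $|B_0|\ge2\Delta+1$,
$$|E|\le\rho(n-|B_0|)+|B_0|-1\le\rho(n-2\Delta-1)+2\Delta=\rho(n-\Delta).$$

The subdivided graph $K_{p,\Delta}$ has $p(\Delta+1)+\Delta$ nodes and $2p\Delta$ edges, so it gives equality. □

**Theorem 8.2.** *Let $\varphi(n)=2(\sqrt{n+1}-1)^2$. For $n\ge1$, the largest number of edges in a linear balanced graph with $n$ nodes is at most $\varphi(n)$ and greater than $\varphi(n)-2$. It equals $\varphi(n)$ when $n+1$ is a square.*

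**Proof.** The upper bound is immediate for $n\le3$. For $n\ge4$ we have
$$\varphi(n)-\varphi(n-1)=2-\frac{4}{\sqrt{n+1}+\sqrt n}>1 .$$
So, by induction, we may assume that the minimum degree is at least two. Theorem 8.1 and the inequality of the arithmetic and geometric means then give
$$|E|\le2\Bigl(n+2-(\Delta+1)-\frac{n+1}{\Delta+1}\Bigr)\le2\bigl(n+2-2\sqrt{n+1}\bigr)=\varphi(n).$$

For the lower bound, put $q=\lceil2\sqrt{n+1}\,\rceil-2$. Then $0\le n-q\le\lfloor q^2/4\rfloor$, so there is a bipartite graph with $q$ nodes and $n-q$ edges. Subdividing it gives a linear balanced graph with $n$ nodes and $2(n-q)$ edges. This number exceeds $\varphi(n)-2$, and it equals $\varphi(n)$ when $n+1$ is a square. □

## 9. Concluding remarks and a conjecture

Theorem 8.2 fixes the total number of lines, and the matrices used for its lower bound are far from square. We have not determined the maximum when the numbers of rows and columns are prescribed separately.

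For square matrices of order $m$, Theorem 8.2 gives the upper bound $4m-4\sqrt{2m}+O(1)$. The direct sum of an extremal matrix with $m$ lines and its transpose has $4m-8\sqrt m+O(1)$ ones. We expect this construction to be essentially best.

**Conjecture.** A linear balanced square matrix of order $m$ has at most $4m-8\sqrt m+O(1)$ ones.

Lemma 6.1 gives some support for this. In a graph without odd cycles, any row is separated from any column by at most two edges, so dense parts of the two kinds can be joined only loosely.
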